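# Polar Structure of the Lie Semigroup of Markovian Quantum Channels: Dephasing Performs Every Rotation at Polynomial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an open $N$-level system, we ask which rotations of the space of traceless Hermitian matrices a Markovian evolution can perform up to a uniform loss of signal, and how large that loss has to be. We show that (i) every element of $SO(N^2-1)$ is performed exactly, with signal $N^{-C}$, by at most $C$ dephasing steps and no Hamiltonian, where $C$ is an absolute constant, whereas (ii) for $N\ge3$ a single Kossakowski-Lindblad generator leaves a signal below $e^{-N}$ on an open set of rotations. From (i) we derive (iii) a sufficient singular-value criterion: in a neighbourhood of inverse-polynomial size of the completely depolarising channel, a channel whose traceless part $A$ obeys $0<\det A\le s_{\min}(A)^{(2+\varepsilon)N}$ is time dependent Markovian. The constant $2$ cannot be lowered. Finally, (iv) for Hamiltonian controllable systems with generic double-commutator relaxation, we determine the reachable semigroup in every dimension up to a constant scalar factor.

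## I. Introduction

A closed quantum system rotates its coherence vector by elements of $\mathrm{Ad}_{SU(N)}$. For a qubit these are all the rotations there are. For $N\ge3$ they form a thin subgroup of $SO(N^2-1)$.

Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [1] described the time dependent Markovian channels as the Lie semigroup generated by the Kossakowski-Lindblad wedge [2]. They observed that commutators involving the relaxation term produce skew directions which belong to no Hamiltonian. These directions lie in the system Lie algebra but not in the Lie wedge, so they cannot be followed for free. This suggests a question which appears not to have been raised:

*Which of the new rotations can a Markovian evolution carry out in full, and how much signal must be given up for them?*

The analogous question for complete positivity is that of structural physical approximation [3], and there a factor $N^{-2}$ always suffices. We show that time dependent Markovianity also costs only a power of $N$ (Theorem III.1), although time independent Markovianity can cost exponentially more (Proposition III.1).

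The answer bears on the problem of recognising Markovian channels. Wolf and Cirac [4] proved that an invertible unital qubit channel is time dependent Markovian if and only if $0<\det\le s_{\min}^2$. In higher dimension, Caro and Graswald [5] found necessary conditions, among them $\det\le s_{\min}^{N/2}$. We know of no earlier sufficient condition in terms of singular values for $N\ge 3$. Theorem III.2 supplies one near the completely depolarising channel, with an asymptotically optimal exponent.

For controlled systems, the reachable semigroup of a unital Hamiltonian controllable qubit was computed in [1]. Dive, Burgarth and Mintert [6] gave a majorisation condition which is necessary for reachability in any dimension, and showed it to be sufficient for unital qubits. Theorem IV.1 shows that for generic double-commutator relaxation it is sufficient in every dimension, up to a constant loss.

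## Starting Point

Put $\mathcal V:=\mathfrak{her}_0(N)$ with the Hilbert-Schmidt product, where $N\ge2$, and let $n:=N^2-1=\dim\mathcal V$. A trace-preserving linear map $T$ on $\mathfrak{her}(N)$ is determined by $T(\mathbb 1)$ and its *traceless part* $A:=T|_{\mathcal V}$. We identify unital maps with their traceless parts. Thus $\lambda A$ stands for $A$ followed by depolarising noise, and we call $\lambda$ the *signal*.

A channel $e^{-\mathcal L}$ with $-\mathcal L$ a Kossakowski-Lindblad generator is *time independent Markovian*. These channels generate the closed subsemigroup $\mathbf T\subset GL(\mathfrak{her}(N))$ of *time dependent Markovian* channels. Every element of $\mathbf T$ has positive determinant. Our question is therefore for which $R\in SO(\mathcal V)$ and $\lambda>0$ one has $\lambda R\in\mathbf T$.

## II. Fundamentals of Dephasing Semigroups

### A. Double-Commutator Generators

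Let $\mathfrak d$ be the convex cone of all maps $\frac12\sum_k\mathrm{ad}^2_{V_k}$ on $\mathcal V$ with Hermitian $V_k$. A *dephasing step* is a map $e^{-\Gamma}$ with $\Gamma\in\mathfrak d$. Let $\mathbf P_{\mathfrak d}\subset\mathbf T$ be the semigroup of finite products of dephasing steps. The steps are symmetric, so $\mathbf P_{\mathfrak d}$ is closed under transposition. We write $I$ for the identity of $\mathcal V$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

**Lemma II.1.**

(a) *If $\Phi$ is completely positive and self-adjoint, then $\frac12\{\Phi(\mathbb 1),\cdot\}-\Phi$ belongs to $\mathfrak d$.*

(b) *If $Y$ is symmetric on $\mathcal V$ and $\gamma\ge N^2\|Y\|$, then $\gamma I+Y\in\mathfrak d$. In particular, $\lambda I$ is a dephasing step for $0<\lambda\le1$.*

(c) *For $N\ge3$ there is $\Gamma_0\in\mathfrak d$ with $2I-\Gamma_0\in\mathfrak d$ whose lowest eigenvalue lies at least $\frac12$ below all others. The corresponding eigenspace $E$ satisfies $\max(3,n/5)\le\dim E\le n/2$.*

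**Proof.** (a) Write the Kraus operators of $\Phi$ as $V_k+iV_k'$ with $V_k,V_k'$ Hermitian. Then $\Phi=\frac12(\Phi+\Phi^*)$ has the Kraus operators $V_k,V'_k$. Now use $\frac12\mathrm{ad}_V^2(X)=\frac12\{V^2,X\}-VXV$.

(b) Extend $Y$ complex-linearly with $Y(\mathbb 1)=0$. Its Choi matrix is Hermitian and has Frobenius norm $\|Y\|_2\le N\|Y\|$. The Choi matrix of $X\mapsto\gamma\,\mathrm{tr}(X)\mathbb 1/N$ is $\gamma/N$ times the identity. Hence $\Phi(X):=\gamma\,\mathrm{tr}(X)\mathbb 1/N-Y(X)$ is completely positive [7], and (a) applies.

(c) Let $P$ be a projector and $p:=\mathrm{tr}P/N$. Applying (a) to $\Phi(X)=(\mathrm{tr}(X)P+\mathrm{tr}(PX)\mathbb 1)/N$ gives the element
$$\Gamma_P(X)=pX+\tfrac12\{P,X\}-\tfrac1N\mathrm{tr}(PX)\,\mathbb 1,\qquad X\in\mathcal V,$$
of $\mathfrak d$. Evidently $\Gamma_P+\Gamma_{\mathbb 1-P}=2I$. The eigenvalues of $\Gamma_P$ are

- $p$ on the traceless matrices supported on $\ker P$,
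- $p+\frac12$ on the off-diagonal blocks,
- $p+1$ on the traceless matrices supported on $\operatorname{ran}P$,
- $1$ on $P-p\mathbb 1$.

Take $\Gamma_0:=\Gamma_P$ with $P$ of rank $\lfloor N/2\rfloor$. Then $p\le\frac12$ and $\dim E=\lceil N/2\rceil^2-1$, which lies in the stated range. ∎

### B. Shears

A *shear* is a map $I+Y$ with $Y^2=0$, and its *size* is $\|Y\|$. The ranges of $Y$ and $Y^\top$ are orthogonal. By the singular value decomposition, a shear is therefore an orthogonal sum of an identity and of blocks
$$U(y):=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad 0<y\le\|Y\|.$$

**Lemma II.2.** *If $I+Y$ is a shear of size at most $\eta\le1$, then $e^{-10N^2\sqrt\eta}\,(I+Y)$ is a product of three dephasing steps.*

**Proof.** For a block $U(y)$ put $t:=\sqrt y$ and $u:=y/(1-e^{-2t})$, so that $u\le2t$. With $\Delta:=\mathrm{diag}(e^t,e^{-t})$ and $S:=U(-u)$ one has
$$U(y)=\Delta^{-1}S\Delta S^{-1}=\Delta^{-1}\cdot(S\Delta S^\top)\cdot(SS^\top)^{-1}.$$
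The three factors are positive definite. As $\|S^{\pm1}\|\le e^u$, their logarithms have norms at most $t$, $5t$ and $4t$. Take orthogonal sums over the blocks. By Lemma II.1(b), $e^{-\gamma}e^X$ is a dephasing step whenever $X$ is symmetric and $\gamma\ge N^2\|X\|$. ∎

For shears of size one, Lemma II.2 guarantees only an exponentially small signal. The remedy is to perform a tiny shear and magnify it by conjugation with $e^{s\Gamma_0}$. By Lemma II.1(c), both $e^{s\Gamma_0}$ and its inverse are available at a loss that does not depend on $N$.

**Lemma II.3.** *For each $k\in\mathbb N$ there is $r$, independent of $N$, such that $N^{-r}(I+Y)$ is a product of at most $r$ dephasing steps for every shear $I+Y$ of size at most $N^k$.*

**Proof.** For $N=2$, apply Lemma II.2 to the factors of $I+Y=(I+2^{-k}Y)^{2^k}$. Let $N\ge3$, and let $P_E$ and $P_{E^\perp}$ be the projectors belonging to Lemma II.1(c).

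First suppose $Y=P_{E^\perp}YP_E$. Put $s:=2(k+4)\log N$ and $Y':=e^{-s\Gamma_0}Ye^{s\Gamma_0}$. Then $\|Y'\|\le e^{-s/2}\|Y\|\le N^{-4}$, and
$$e^{-2s}(I+Y)=e^{-s(2I-\Gamma_0)}\,(I+Y')\,e^{-s\Gamma_0}.$$
By Lemma II.2, $e^{-10}N^{-4(k+4)}(I+Y)$ is a product of five steps. The same holds for its transpose. Call shears of these two kinds, of size at most $N^k$, *basic*.

It remains to write any shear of size at most $N^k$ as a product of boundedly many basic ones. We use the identity
$$(I+Y_2)(I+Y_1)(I-Y_2)(I-Y_1)=I+Y_2Y_1\quad\text{if }Y_1^2=Y_2^2=Y_1Y_2=0.\tag{1}$$

Suppose $\|Z\|\le N^k$, and $Z$ has range in a subspace $F\subset E$ and vanishes on $F$. Then $I+Z=(I+ZP_E)(I+ZP_{E^\perp})$, and the second factor is basic. Let $J$ be a partial isometry from $F$ into $E^\perp$. Eqn. (1) with $Y_1=JZP_E$ and $Y_2=J^\top$ expresses the first factor by four basic shears. So $I+Z$ needs five.

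Next suppose $\operatorname{rank}Y\le\frac13\dim E$. Choose $F\subset E$ of dimension $\operatorname{rank}Y$ orthogonal to $\operatorname{ran}Y$ and $\operatorname{ran}Y^\top$. Let $Y_1$ be a partial isometry from $\operatorname{ran}Y^\top$ onto $F$, and put $Y_2:=YY_1^\top$. Then (1) applies and $Y_2Y_1=Y$. The maps $\pm Y_1$ and $\pm Y_2^\top$ are of the type $Z$ just treated, so $I+Y$ needs twenty basic shears.

In general, $\operatorname{rank}Y\le n/2\le\frac52\dim E$, while $\lfloor\frac13\dim E\rfloor\ge\frac15\dim E$. Grouping the blocks $U(y)$ thus writes $I+Y$ as a product of at most thirteen shears of the preceding kind. ∎

*Further Notes and References.* Factorisations into positive definite matrices go back to Ballantine [8]. Magnifying unipotent elements by conjugation is the standard source of distortion in matrix groups, see e.g. [9]. Eqn. (1) is a Steinberg relation. The ingredient specific to open systems is Lemma II.1(c).

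## III. Developments in View of Markovianity

### A. Rotations at Polynomial Loss

**Theorem III.1.** *For each $k\in\mathbb N$ there is $r(k)$, independent of $N$, with the following property. If $A\in GL(\mathcal V)$ satisfies $\det A>0$ and $\|A\|,\|A^{-1}\|\le N^k$, then $N^{-r(k)}A$ is a product of at most $r(k)$ dephasing steps. In particular, with $C:=r(1)$,*
$$N^{-C}\cdot SO(\mathcal V)\subset\mathbf P_{\mathfrak d}.$$

**Proof.** The scalar $(\det A)^{1/n}$ lies in $[N^{-k},N^k]$, and removing it costs at most a factor $N^{-k}$ and one step. By polar decomposition we may then assume $A=Re^X$, with $R\in SO(\mathcal V)$ and $X$ symmetric, traceless and of norm at most $2k\log N$.

Write $R=R_0^2$, where $R_0$ is an orthogonal sum of an identity and of plane rotations by angles $|\theta|\le\pi/2$. Such a rotation equals $U(-\tan\frac\theta2)\,U(\sin\theta)^\top\,U(-\tan\frac\theta2)$. So $R$ is a product of six shears of size at most one.

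Order the eigenvalues of $X$ so that their partial sums obey $|\sigma_j|\le\|X\|$. This is possible because $\sigma_n=0$. Then
$$X=\mathrm{diag}(\sigma_1,-\sigma_1,\sigma_3,-\sigma_3,\dots)+\mathrm{diag}(0,\sigma_2,-\sigma_2,\dots).$$
Moreover, $\mathrm{diag}(a,1/a)=w(a)w(-1)$ with $w(a):=U(a)\,U(-1/a)^\top\, U(a)$. So $e^X$ is a product of twelve shears of size at most $N^{2k}$. Lemma II.3 finishes the proof. ∎

**Corollary III.1.** *Some positive multiple of the transposition $X\mapsto X^\top$ on $\mathcal V$ lies in $\mathbf T$ if and only if $N\equiv0,1\pmod 4$. For the universal NOT $X\mapsto-X$, the condition is that $N$ be odd. In both cases the multiple $N^{-C}$ will do.*

**Proof.** Both maps are orthogonal, with determinants $(-1)^{N(N-1)/2}$ and $(-1)^n$. ∎

### B. Time Dependent *versus* Time Independent Generators

A polynomial loss cannot be avoided, and a single generator can do far worse.

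**Proposition III.1.** *For $N\ge3$ there is a non-empty open set of $R\in SO(\mathcal V)$ such that, for $\lambda>0$,*

(a) *if $\lambda R$ is completely positive, then $\lambda\le1/(N^2-4)$;*

(b) *if $\lambda R$ is time independent Markovian, then $\lambda<e^{-N}$.*

**Proof.** Let $R_*:=-I$ for even $n$. For odd $n$, let $R_*:=-I+2ff^\top$ with a unit vector $f$. Then $\mathrm{tr}R_*\le2-n$. On $\mathcal V$ one has $\mathrm{tr}\,\mathrm{Ad}_U=|\mathrm{tr}U|^2-1\ge-1$, whence
$$\|R_*-\mathrm{Ad}_U\|_2^2\ge2n-6>N^2.$$
So there is a non-empty open set of rotations $R$ near $R_*$ which have simple spectrum and satisfy $\mathrm{tr}R<3-n$ and $\|R-\mathrm{Ad}_U\|_2>N$ for all $U\in SU(N)$.

(a) A completely positive map has non-negative trace, so $1+\lambda\,\mathrm{tr}R\ge0$.

(b) Let $\lambda R=e^{-\mathcal L}$ and $\gamma:=-\log\lambda$. By (a), $\lambda<1$, so the channel has simple spectrum. As $\mathcal L$ commutes with the channel, it is diagonal in the same orthonormal eigenbasis. Hence $\mathcal L(\mathbb 1)=0$ and $\mathcal L|_{\mathcal V}=\gamma I+\Omega$, where $\Omega$ is skew and $R=e^{-\Omega}$.

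For an orthonormal basis $(F_j)$ of $\mathcal V$, the standard form [2] reads
$$\mathcal L(X)=i[H,X]+\sum_{j,k}c_{jk}\big(\tfrac12\{F_kF_j,X\}-F_jXF_k\big),$$
with a uniquely determined matrix $c\ge0$. Unitality means $\sum c_{jk}[F_j,F_k]=0$. Therefore $\mathcal L^*$ has the same form with $-H$ and $\bar c$.

The unital generator $\gamma I$ has coefficients $\gamma\delta_{jk}/N$, so $\operatorname{Re}c_{jk}=\gamma\delta_{jk}/N$. From $c,\bar c\ge0$ we get $\|\operatorname{Im}c\|\le\gamma/N$. Now
$$\Omega(X)-i[H,X]=-i\sum_{j,k}\operatorname{Im}c_{jk}\,F_jXF_k,$$
and the maps $X\mapsto F_jXF_k$ are orthonormal. Since $\Omega$ and $i\,\mathrm{ad}_H$ are both skew,
$$N<\|e^{-\Omega}-e^{-i\,\mathrm{ad}_H}\|_2\le\|\Omega-i\,\mathrm{ad}_H\|_2=\|\operatorname{Im}c\|_2\le\gamma.\qquad∎$$

### C. A Sufficient Singular-Value Criterion

Once rotations are cheap, Markovianity becomes largely a matter of singular values.

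**Theorem III.2.**

(a) *For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $N$, with the following property. Let $T$ be a trace-preserving linear map on $\mathfrak{her}(N)$ with traceless part $A$. If*
$$T(\mathbb 1)\ge\tfrac12\mathbb 1,\qquad\|A\|\le N^{-C_\varepsilon},\qquad0<\det A\le s_{\min}(A)^{(2+\varepsilon)N},$$
*then $T$ is a finite product of time independent Markovian channels.*

(b) *If $\|A\|\le1$ and $0<\det A\le s_{\min}(A)^{2N-2}$, then $N^{-2Cn}A\in\mathbf P_{\mathfrak d}$.*

(c) *Let $0<\varepsilon<2$ and let $N$ be sufficiently large. Then every neighbourhood of the completely depolarising channel contains a unital channel $A\notin\mathbf T$ with $0<\det A\le s_{\min}(A)^{(2-\varepsilon)N}$.*

For $N=2$, the hypothesis of (b) is the Wolf-Cirac condition. Unlike Theorem III.1, part (a) places no bound on $\|A^{-1}\|$. The work in (a) lies in using only a bounded number of rotations, and it takes three lemmas.

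Say that $A$ has *profile* $x\in\mathbb R_+^n$ if $\det A>0$ and its singular values are the $e^{-x_i}$. Let $\mathcal X_r$ be the set of $x$ such that $N^{-r}A\in\mathbf P_{\mathfrak d}$ for all $A$ of profile $x$. This set is permutation invariant. When $\det A>0$, both orthogonal factors of the singular value decomposition may be taken in $SO(\mathcal V)$. Hence
$$\mathcal X_r+\mathcal X_s\subset\mathcal X_{r+s},\tag{2}$$
and Theorem III.1 gives
$$N^{-r}A\in\mathbf P_{\mathfrak d}\text{ for one }A\text{ of profile }x\quad\Longrightarrow\quad x\in\mathcal X_{r+2C}.\tag{3}$$
We write $|x|$ for the sum of all entries, $x(J)$ for the sum over an index set $J$, and $\succ$ for majorisation.

**Lemma III.1.** *Let $y,z\in\mathbb R^n_+$. Suppose the support of $z$ is partitioned into groups of at most $2^j$ indices whose sums are the non-zero entries of $y$. If $2^{-j}y\in\mathcal X_r$, then $z\in\mathcal X_{2^jr}$.*

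**Proof.** By merging entries in pairs, induction reduces the claim to $j=1$. Since $z$ has only $n$ entries, each entry $y_i$ to be split can be paired with its own zero entry of $y$. On the plane of such a pair consider
$$\mathrm{diag}(e^{-y_i/2},1)\,R_\theta\,\mathrm{diag}(e^{-y_i/2},1),$$
where $R_\theta$ is the rotation by $\theta$. The determinant is constant, and the profile moves continuously from $(y_i,0)$ to $(y_i/2,y_i/2)$ as $\theta$ runs from $0$ to $\pi/2$. So every splitting occurs. Thus every map of profile $z$ is a product of two maps of profile $y/2$. ∎

For $2\le M<N$, put $m:=2(N-M)$ and $g:=2(M-1)$. Call $z\in\mathbb R^n_+$ *$\ell$-swept* if, for some $M$ and some $q\in\mathbb R_+^M$, its support is covered by pairwise disjoint, possibly empty sets
$$I_{a\beta},\quad J_{a\nu}\qquad(a\le M,\ \beta\le m,\ \nu\le g)$$
of at most $\ell$ indices each, such that
$$\big(z(I_{a\beta})\big)_{a\le M}\succ q\ \text{ for all }\beta,\qquad z(J_{a\nu})=q_a\ \text{ for all }a,\nu.$$
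These profiles arise from dephasing $M$ levels one after another, as the next proof shows.

**Lemma III.2.** *All $\ell$-swept vectors lie in $\mathcal X_r$, with $r$ depending only on $\ell$.*

**Proof.** Put $y^\beta:=(z(I_{a\beta}))_a$. We use Horn's theorem [10] in the real form given by Kostant's nonlinear convexity theorem [11]: since $y^\beta\succ q$, there is a real lower triangular matrix $Z^\beta$ with diagonal $(e^{-q_a})_a$ and singular values $(e^{-y^\beta_a})_a$. In particular, $\|Z^\beta\|\le1$.

Take the usual orthonormal basis of $\mathcal V$, with two off-diagonal matrices for each pair of levels and $N-1$ diagonal matrices. The generator $\Lambda_a:=\mathrm{ad}^2_{|a\rangle\langle a|}\in\mathfrak d$ is the projector onto the $2N-2$ basis vectors whose pair contains $a$. For $a\le M$, denote by $f_{a1},\dots,f_{am}$ those whose other level exceeds $M$.

Let $\eta:=N^{-6}$. Define $Y_af_{b\beta}:=\eta Z^\beta_{ab}f_{a\beta}$ for $b<a$, and let $Y_a$ vanish on all other basis vectors. Then $Y_a^2=0$ and $\|Y_a\|\le\eta$. Set
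$$G:=G_1G_2\cdots G_M,\qquad G_a:=(I+Y_a)\exp\big(-(q_a+6\log N)\Lambda_a\big).$$
By Lemma II.2, $e^{-10}G\in\mathbf P_{\mathfrak d}$.

When $G_a$ acts, the coordinates along $f_{b\beta}$ with $b\le a$ still have their initial values. Afterwards the coordinate along $f_{a\beta}$ no longer changes. Hence $G$ acts

- as $\eta Z^\beta$ on the span of $f_{1\beta},\dots,f_{M\beta}$,
- as $\eta^2e^{-q_a-q_b}$ on the two basis vectors of each pair $a<b\le M$,
- as the identity on the remaining basis vectors.

Remove the powers of $\eta$ by a diagonal map, using Theorem III.1 with $k=12$. Let $y$ consist of all the $y^\beta$, each $q_a+q_b$ twice, and zeros. By (3), $y\in\mathcal X_{r_0}$ for an absolute constant $r_0$. The same holds for all positive multiples of $y$.

Each $q_a$ occurs in exactly $g$ of the entries $q_a+q_b$. These entries can therefore be matched with disjoint unions $J_{a\nu}\cup J_{b\nu'}$. Now Lemma III.1 applies with $2^j\ge2\ell$. ∎

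The last lemma is combinatorial. Its fourth step adapts McNaughton's wrap-around rule from scheduling theory [12].

**Lemma III.3.** *For every $\varepsilon>0$ there are integers $D,\ell,N_0$ such that, for $N\ge N_0$, each $x\in\mathbb R^n_+$ with $|x|\ge(2+\varepsilon)N\max_ix_i$ is a sum of $D^2$ vectors that are $\ell$-swept.*

**Proof.** *Step 1: parameters.* Assume $x\ne0$. Sort $x$ decreasingly, extend it by zeros, and scale it to $|x|=2N$. Fix $D\ge4$ with $2/(2+\varepsilon)\le(1-1/D)^3$, so that $x_1\le(1-1/D)^3$. We shall repeatedly use the following fact.

(∗) If a finite decreasing sequence in $[0,1]$ is divided into residue classes of the index, then each class sum differs from the mean class sum by at most one.

For integers $K\ge2D$ and $N\ge8KD$, put
$$M:=\lfloor N/(2KD)\rfloor,\qquad h:=Dg,\qquad B:=8KD,\qquad W:=BKh.$$
Then $N/2\le Kh\le N$ and $MW\ge N^2$.

Call the residue classes modulo $D$, $h$ and $Kh$ *colours*, *wide columns* and *narrow columns*, respectively. Each column has a single colour, and each colour consists of $g$ wide columns. *Block* $a$ is the set $\{(a-1)W+1,\dots,aW\}$. It contains $B$ indices of each narrow column and $BK$ of each wide one. The first $M$ blocks cover the support of $x$.

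Let $X_d$ be the sum of $x$ over colour $d$, and define
$$\tau_d:=\frac{2Nm/(m+g)-X_d}{D\,\big((D-1)m-g\big)}.$$
Summation gives $D\sum_d\tau_d=2N/(m+g)$, and hence
$$\sum_{d'\ne d}(X_{d'}-Dg\tau_{d'})=(D-1)Dm\,\tau_d.\tag{4}$$
By (∗), $|X_d-2N/D|\le1$. So $D^2\tau_d\to1$ as $K,N\to\infty$, uniformly in $x$. Fix $K$ and $N_0\ge8KD$, depending only on $D$, such that $|D^2\tau_d-1|\le1/D$ for $N\ge N_0$. In particular, $0<\tau_d\le1/(2D)$.

*Step 2: the vector $q$.* Fix a colour $d$. Put $u_1:=\infty$ and $u_a:=Bx_{aW}$ for $2\le a\le M$. Let $q_a:=\min(u_a,\theta)$, with $\theta$ chosen so that $|q|=\tau_d$. Then
$$0\le y\le u,\quad|y|=\tau_d\quad\Longrightarrow\quad y\succ q.\tag{5}$$
Indeed, let $j_0$ be the number of $a$ with $u_a>\theta$. For $j\ge j_0$, comparing the sums over $a>j$ gives $\sum_{a\le j}y_a\ge\sum_{a\le j}q_a$. For $j<j_0$, the $j$ largest entries of $y$ sum to at least $\frac j{j_0}\sum_{a\le j_0}y_a\ge j\theta$.

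*Step 3: the sets $J_{a\nu}$.* Let $J_{a\nu}$ be the intersection of block $a$ with the $\nu$-th wide column of colour $d$. We claim that
$$x(J_{a\nu})\ge2Dq_a.\tag{6}$$
For $a\ge2$ this follows from $x(J_{a\nu})\ge BKx_{aW}=Ku_a$. If $\theta\le u_2$, then $q_1=q_2$, and the case $a=1$ follows from the case $a=2$.

If $\theta>u_2$, then $\sum_{a\ge2}u_a\le\tau_d$. The sum of $x$ beyond block 2 is then at most $W\sum_{a\ge2}x_{aW}\le Kh\tau_d\le N$. So block 1 carries at least $N/2$, and (∗) gives
$$x(J_{1\nu})\ge N/(2h)-1\ge K/2-1\ge1\ge2Dq_1.$$
This proves (6).

Define $v^d$ on each $J_{a\nu}$ as the multiple of $x$ with sum $q_a$, and as zero elsewhere. Then $|v^d|=g\tau_d$. Having done this for every colour, put $x':=x-D\sum_dv^d$. By (6), $x/2\le x'\le x$.

*Step 4: the sets $I_{a\beta}$.* Let $w^d$ equal $x'/(D-1)$ outside colour $d$ and zero on it. Then $\sum_dw^d=x'$, and $|w^d|=Dm\tau_d$ by (4).

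Lay the entries of $w^d$ end to end as intervals, one narrow column after another. Cut the resulting line into $Dm$ pieces of length $\tau_d$. Each piece defines a vector, and these vectors sum to $w^d$.

By (∗), each narrow column outside colour $d$ has length at least
$$\frac{2N/(Kh)-1}{2(D-1)}\ge\frac1{2D}\ge\tau_d.$$
So a piece meets at most two narrow columns. Each entry has length at most $x_1/(D-1)\le(D-1)\tau_d$, so it meets at most $D$ consecutive pieces. Hence the $m$ pieces whose numbers have a given residue $j$ modulo $D$ have disjoint supports. Let $z^{d,j}$ be the sum of these pieces and $v^d$.

For the $\beta$-th of these pieces, let $I_{1\beta}$ be its support in blocks 1 and 2. For $a\ge2$, let $I_{a\beta}$ be its support in block $a+1$. These sets avoid colour $d$ and have at most $4B$ elements. For $a\ge2$,
$$z^{d,j}(I_{a\beta})\le2Bx_{aW}/(D-1)\le u_a.$$
By (5), $z^{d,j}$ is $BK$-swept. Finally, $\sum_{d,j}z^{d,j}=D\sum_dv^d+x'=x$. ∎

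**Proof of Theorem III.2.** (b) The profile $x$ of $A$ obeys $|x|\ge(2N-2)\max_ix_i$. It is thus a multiple of a point of the polytope $\{y\in[0,1]^n:|y|=2N-2\}$. The vertices of this polytope are the zero-one vectors with $2N-2$ ones, and their multiples are the profiles of the steps $e^{-t\Lambda_1}$. By Carathéodory's theorem, $x$ is a sum of at most $n$ such multiples. Eqns. (2) and (3) give $x\in\mathcal X_{2Cn}$.

(a) There is $r$, depending only on $\varepsilon$, such that $\mathcal X_r$ contains every $y\in\mathbb R^n_+$ with $|y|\ge(2+\varepsilon/2)N\max_iy_i$. For $N\ge N_0$ this follows from Lemmas III.2 and III.3 and Eqn. (2). For $N<N_0$ it follows from (b).

Let $x$ be the profile of $A$, and define $\delta$ by $(1-\delta)(2+\varepsilon)=2+\varepsilon/2$. Take $C_\varepsilon:=(r+1)/\delta$. Since $x_i\ge C_\varepsilon\log N$, the profile $y$ of $2N^rA$ satisfies $(1-\delta)x\le y\le x$. So $y\in\mathcal X_r$, which means $2A\in\mathbf P_{\mathfrak d}$.

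The matrix $\sigma:=(2T(\mathbb 1)-\mathbb 1)/N$ is a state. The map $T$ is the unital channel $2A$ followed by $\rho\mapsto\frac12(\rho+\mathrm{tr}(\rho)\sigma)$. The latter equals $e^{-\mathcal L}$ for $\mathcal L(\rho)=(\log2)(\rho-\mathrm{tr}(\rho)\sigma)$, which is of Kossakowski-Lindblad form.

(c) By [5, Corollary 4.21], every $T\in\mathbf T$ with singular values $s_1\le s_2\le\cdots$ satisfies
$$\det T\le(s_1\cdots s_k)^{p},\qquad p:=\frac{2N}{(\sqrt k+1)^2},\qquad1\le k\le N^2.$$
Take $k:=\lceil(2-\varepsilon)N\rceil$, so that $p>1$ for large $N$. Let $A$ be diagonal with $k$ entries $\eta$ and $n-k$ entries $\delta$, where $0<\eta<\delta\le N^{-2}$. The Choi estimate in Lemma II.1(b) shows that $A$ is a channel. Moreover, $\det A=\eta^k\delta^{n-k}\le\eta^{(2-\varepsilon)N}$. For each $\delta$, the inequality $\eta^k\delta^{n-k}\le\eta^{kp}$ fails once $\eta$ is small enough. ∎

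## IV. Relation to Controlled Systems

So far the relaxation could be chosen freely. Now fix $\Gamma\in\mathfrak d$ and consider the lifted master equation
$$\dot X=-(i\,\mathrm{ad}_{H_u}+\Gamma)X,\qquad X(0)=I.\tag{$\Sigma$}$$
Let $\overline{\mathbf P}_\Sigma$ be the closure of its reachable semigroup in $GL(\mathcal V)$. As in [1], the system is *Hamiltonian controllable* if $\mathrm{Ad}_{SU(N)}\subset\overline{\mathbf P}_\Sigma$. Define
$$\mathfrak c:=\mathrm{conv}\{t\,\Theta\Gamma\Theta^\top\mid t\ge0,\ \Theta\in SO(\mathcal V)\},\qquad\mathbf S:=\exp(-\mathfrak c)\cdot SO(\mathcal V).$$
The set $\mathbf S$ depends only on the spectrum of $\Gamma$.

**Theorem IV.1.** *Let $(\Sigma)$ be Hamiltonian controllable, and let $\Gamma\in\mathfrak d$ and $\mathrm{ad}_{\mathfrak{su}(N)}$ generate the Lie algebra $\mathfrak{gl}(\mathcal V)$. Then there is $\lambda>0$, depending on the system, such that*
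$$\lambda\,\mathbf S\subset\overline{\mathbf P}_\Sigma\subset\mathbf S.$$

**Proof.** Let $\mu$ be the vector of eigenvalues of $\Gamma$. We use three standard facts [13]:

- The spectrum of a sum of symmetric maps is majorised by the sum of the ordered spectra.
- The profile of a product is majorised by the sum of the ordered profiles.
- The vectors majorised by $\mu$ form the convex hull of its permutations.

They show that $\mathbf S$ is the closed semigroup of all maps with profile $x\prec t\mu$ for some $t\ge0$. It contains $e^{-t\Gamma}$ and $\mathrm{Ad}_{SU(N)}$. By the Trotter formula it contains $\overline{\mathbf P}_\Sigma$. This inclusion is the necessary condition of [6].

For the other inclusion, let $\mathfrak w$ be the Lie wedge of $\overline{\mathbf P}_\Sigma$. It is a closed convex cone which is invariant under conjugation by $\mathrm{Ad}_{SU(N)}$ [1, Lemma II.1]. It contains $\mathrm{ad}_{\mathfrak{su}(N)}$, and hence $-\Gamma$.

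By Schur's lemma, the Haar average of the orbit of $\Gamma$ is $\bar\gamma I$ with $\bar\gamma=\mathrm{tr}\,\Gamma/n>0$. This average lies in the relative interior of the convex hull of the orbit, because a linear functional that is maximised there is constant on the orbit. Consequently $-I\in\mathfrak w$, and $\Gamma-cI\in\mathfrak w$ for some $c>0$.

Thus every $e^{t\Gamma}$, $t\in\mathbb R$, has a positive multiple in $\overline{\mathbf P}_\Sigma$. Together with $\mathrm{Ad}_{SU(N)}$, these maps generate the identity component $GL^+(\mathcal V)$. Therefore
$$GL^+(\mathcal V)=\bigcup_{j\in\mathbb N}e^j\,\overline{\mathbf P}_\Sigma,$$
an increasing union of closed sets. By Baire's theorem one of them has an interior point. The product of the $j$-th and the $k$-th set lies in the $(j+k)$-th, so every point of $GL^+(\mathcal V)$ is interior to one of them. Compactness yields $\lambda_0>0$ with $\lambda_0SO(\mathcal V)\subset\overline{\mathbf P}_\Sigma$.

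By Carathéodory's theorem, any $x\prec t\mu$ is a sum of at most $n$ permuted non-negative multiples of $\mu$. So every element of $\mathbf S$ has the form $R_0e^{-t_1\Gamma}R_1\cdots e^{-t_n\Gamma}R_n$ with $R_j\in SO(\mathcal V)$ and $t_j\ge0$. Take $\lambda:=\lambda_0^{n+1}$. ∎

**Remark IV.1.** The Lie algebra condition holds for generic $\Gamma\in\mathfrak d$. By Lemma II.1(b), $\mathfrak d$ has interior points among the symmetric maps. For generic $\Gamma$, the differences $\mu_j-\mu_k$ with $j\ne k$ are distinct, and a fixed non-zero $i\,\mathrm{ad}_H$ has no vanishing off-diagonal entry in the eigenbasis of $\Gamma$. The generated algebra then contains all off-diagonal matrix units. As $\mathrm{tr}\,\Gamma>0$, it is $\mathfrak{gl}(\mathcal V)$.

**Remark IV.2.** For $N=2$ one has $SO(\mathcal V)=\mathrm{Ad}_{SU(2)}$ and may take $\lambda=1$, which is the qubit formula of [1]. For $N\ge3$, Proposition III.1(a) excludes $\lambda=1$. Since $\det X(t)=e^{-t\,\mathrm{tr}\Gamma}$, the factor $\lambda$ amounts to a delay that is the same for all targets.

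### Outlook

The constants above are large and have not been optimised. Proposition III.1(a) shows that the exponent $C$ in Theorem III.1 is at least $2$, but its best value remains open. We also do not know whether the exponent $2N-2$ of Theorem III.2(b) is compatible with a polynomial loss. Theorem IV.1 uses the symmetry of $\Gamma$ and makes no claim about other relaxation terms.

## Conclusions

The skew directions that relaxation adds to the system Lie algebra all integrate to Markovian operations, up to a scalar. A bounded number of dephasing steps performs any rotation of the coherence vector with a signal that is inverse polynomial in $N$, while a single generator may leave only an exponentially small one.

Two results known for qubits thereby extend to all dimensions at the price of added white noise. The determinant condition of Wolf and Cirac becomes a sufficient condition with exponent asymptotically $2N$. The polar description of the reachable semigroup by Dirr et al. holds up to a constant factor for Hamiltonian controllable systems with generic double-commutator relaxation, with $SO(N^2-1)$ in the place of $\mathrm{Ad}_{SU(2)}$.
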